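\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newcommand{\K}{\mathbf K}
\newcommand{\A}{\mathbf A}
\newcommand{\I}{\mathbf I}
\newcommand{\G}{\mathbf G}
\newcommand{\M}{\mathbf M}
\newcommand{\f}{\mathbf f}
\newcommand{\Rm}{\mathbb R^m}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-Thirds Laws for Learning Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost, in the worst case over base kernels, when a non-negative combination of $p$ kernels is learned instead of being given. The setting is regression on $m$ points with a target bounded by one and standard Gaussian noise. If ridge regression with the best combination has in-sample error $r$, then the optimal guarantee for a learner is $\Theta((r\log p)^{2/3})$, for $p\ge m^2$ and $16/m\le r\le \log^{-7}(pm)$. The same law holds out of sample when $r$ includes the mean squared leverage, a term that cannot be omitted. For gradient flow, the in-sample exponent is $1/3$. If instead the target lies in the unit ball of a combined kernel with operator norm at most one and minimax rate $r$, and the input distribution is known, then the optimal guarantee is $\min\{1,r^{2/3}(p/m)^{1/3}\}$ up to logarithmic factors, for $2/m\le r\le1$ and $p\ge24mr$. The upper bounds need no trace, sparsity or incoherence condition. Our learners are not computationally efficient.
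\end{abstract}

\section{Introduction}

The accuracy of a kernel method depends on its kernel, and the right kernel is seldom known. Since the work of Lanckriet et al.\ \cite{lanckriet}, a standard remedy has been to supply $p$ base kernels and let the data select a non-negative combination of them. The hope is to do nearly as well as someone who knew the right combination from the start.

Generalization bounds lend support to that hope. Srebro and Ben-David \cite{srebro} showed that $p$ enters the sample complexity additively, up to logarithmic factors. Cortes, Mohri and Rostamizadeh \cite{cmr} proved a bound of order $\sqrt{(\log p)/m}$ for convex combinations of bounded kernels and hypotheses of bounded norm. They noted that it favors very large families, and left open how to reconcile it with the modest gains seen in experiments. A bound of this type does not tell us whether the learned kernel is nearly as good as the best one, since the best kernel may have squared error as small as $1/m$.

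Two lines of work give finer comparisons. The first proves fast rates in terms of the spectra of the individual base kernels, under conditions on their correlations \cite{ky,kb,ss}. Suzuki \cite{suzuki} removed such conditions for sparse additive models. These bounds are not stated in terms of the error that the best combination achieves. The second line does use that benchmark. Kneip \cite{kneip} and Dalalyan and Salmon \cite{ds} gave oracle inequalities for families of linear smoothers. Bellec and Yang \cite{by} showed that selecting \emph{one} of $p$ kernels, together with its ridge parameter, costs only an additive $O((\log p)/m)$. Arlot and Bach \cite{ab} formulated the selection problem for all non-negative combinations, and their oracle inequality covers polynomially many one-parameter ridge families. To our knowledge, the cost of competing with the whole cone of combinations, for a bounded target and large $p$, had not been determined.

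We show that this cost is a change of exponent. Consider a target bounded by one and standard Gaussian noise, and suppose that ridge regression with some combination has in-sample error at most $r$. For $p\ge m^2$ and $16/m\le r\le\log^{-7}(pm)$, the smallest error that can be guaranteed without knowing the combination is
\begin{equation}\label{eq:law1}
\Theta\big((r\log p)^{2/3}\big).
\end{equation}
The upper bound holds for arbitrary base kernels and unrestricted non-negative weights. The lower bound holds for a specific family of kernels and for every learner. So the dependence on $p$ is indeed logarithmic, and yet the learner can be polynomially worse than the best kernel. For example, with polynomially many kernels the rate $1/m$ becomes $((\log m)/m)^{2/3}$. The law extends to out-of-sample error if $r$ includes the mean squared leverage of ridge regression, and we show that no such law exists without that term. In sample, we also find the sharp law for iterated ridge regression and for gradient flow, where the exponent of $r$ falls to $1/3$.

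Our second result uses a benchmark that does not refer to an algorithm. Suppose that the input distribution is known, and that the target lies in the unit ball of a combined kernel whose integral operator has norm at most one. Let $r$ be the minimax rate of that ball, as determined by its eigenvalues. For $2/m\le r\le1$ and $p\ge24mr$, the optimal guarantee is, up to logarithmic factors,
\begin{equation}\label{eq:law2}
\min\big\{1,\;r^{2/3}(p/m)^{1/3}\big\}.
\end{equation}
Against this benchmark the dependence on $p$ is polynomial. In particular, $O(m^3)$ base kernels can turn the rate $1/m$ into a constant.

The proofs borrow several ideas. The upper bound in \eqref{eq:law1} uses Maurey's sampling method \cite{pisier}, medians of means \cite{lm} and determinantal sampling \cite{dkm}. It combines them as in the lower bound for simultaneous-message protocols for equality \cite{ns,bk}, where one player's random message is replaced by a fixed list that works against all messages of the other. Both bounds in \eqref{eq:law2} are modeled on the theory of superimposed codes \cite{ks,dr,furedi}, and the upper bound uses leverage sampling \cite{spielman}. Estimation is by progressive mixtures \cite{yb}.

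Section~\ref{sec:prelim} defines the benchmarks. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of \eqref{eq:law1} and its extensions, and Section~\ref{sec:minimax} proves \eqref{eq:law2}. Two known lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $K_1,\dots,K_p$ be positive semidefinite kernels on a set $X$, and write $K_\mu=\sum_k\mu_kK_k$ for $\mu\in[0,\infty)^p$. A \emph{target} is a function $f\colon X\to[-1,1]$. The labels of a sample $S=(x_1,\dots,x_m)$, with $m\ge3$, are $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are independent standard Gaussians. We write $\f=(f(x_i))_{i\le m}$ and $\K_\mu$ for the kernel matrix on $S$. Throughout,
\[
L=\log(pm),
\]
and $C,c$ are positive absolute constants whose values may change. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order.

A learner may be randomized. It knows the base kernels, but not $f$ or $\mu$. Its \emph{in-sample error} on a fixed $S$ is $\frac1m\E\|\widehat\f-\f\|^2$. For its \emph{out-of-sample error}, $S$ is drawn from $D^m$, the label $y_m$ is withheld, and the error is $\E(\widehat f(x_m)-f(x_m))^2$. In that case we take $X$ countable, only to avoid questions of measurability.

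\paragraph{Ridge regression and gradient flow.}
For $t\in[1,\infty]$, let
\[
\varphi_t(\lambda)=1-(1+\lambda/t)^{-t},\qquad \varphi_\infty(\lambda)=1-e^{-\lambda}.
\]
The estimator $\varphi_t(\K_\mu)\mathbf y$ is kernel ridge regression for $t=1$, iterated ridge regression for integer $t$, and gradient flow for $t=\infty$. The ridge parameter or stopping time is absorbed in the scale of $\mu$. The in-sample error of this estimator is exactly
\begin{equation}\label{eq:rS}
r^t_S(\mu)=\frac1m\Big(\|\f-\varphi_t(\K_\mu)\f\|^2+\Tr[\varphi_t(\K_\mu)^2]\Big).
\end{equation}
We use two elementary properties:
\begin{gather}
\tfrac12\min(1,\lambda)\le\varphi_1(\lambda)\le\varphi_t(\lambda)\le\varphi_\infty(\lambda)\le\min(1,\lambda),\label{eq:filter1}\\
\lambda\mapsto\lambda(1-\varphi_t(\lambda))^2\ \text{ is non-increasing on }[1,\infty).\label{eq:filter2}
\end{gather}
For the second, the logarithmic derivative is $1/\lambda-2/(1+\lambda/t)\le0$. For $r\le e^{-2}$, define $\Lambda_t(r)$ by $1-\varphi_t(\Lambda_t(r))=\sqrt r$, and put
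\[
\Psi_t(r)=\big(rL^2/\Lambda_t(r)^2\big)^{1/3}.
\]
We have $\Lambda_1(r)=r^{-1/2}-1\ge\frac12r^{-1/2}$ and $\Lambda_\infty(r)=\frac12\log\frac1r$. Hence $1\le\Lambda_t(r)\le r^{-1/2}$ for all $t$, and
\[
\Psi_1(r)=\Theta\big((rL)^{2/3}\big),\qquad
\Psi_\infty(r)=\Theta\Big(r^{1/3}\big(L/\log\tfrac1r\big)^{2/3}\Big).
\]

\paragraph{Ridge regression out of sample.}
Let $\A=\varphi_1(\K_\mu)$. We define $r_D(\mu)$ as the out-of-sample error of ridge regression with $K_\mu$ plus the mean squared leverage $\E[\A_{mm}^2]$. The added term is the part of the in-sample variance that is due to a point's own label. When trained without $(x_i,y_i)$, ridge regression predicts $\sum_{l\ne i}\A_{il}y_l/(1-\A_{ii})$ at $x_i$. By exchangeability,
\[
r_D(\mu)=\frac1m\E_S\sum_{i=1}^m\bigg[\frac{(\A\f-\f)_i^2+\sum_{l\neq i}\A_{il}^2}{(1-\A_{ii})^2}+\A_{ii}^2\bigg].
\]
Also $1\ge1-\A_{ii}=[(\I+\K_\mu)^{-1}]_{ii}\ge1/(1+K_\mu(x_i,x_i))$. Therefore
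\begin{equation}\label{eq:loo}
\E_S r^1_S(\mu)\le r_D(\mu),\qquad\text{and}\qquad
r_D(\mu)\le4\E_S r^1_S(\mu)\ \text{ if }\sup_xK_\mu(x,x)\le1.
\end{equation}

\paragraph{Ellipsoids.}
Let $B$ be the Euclidean unit ball. For a positive semidefinite $\K$, let $\cE(\K)=\K^{1/2}B$. This is the unit ball of the reproducing kernel Hilbert space, restricted to $S$. If $\K=\M\M^\top$, then $\cE(\K)=\{\M w:\|w\|\le1\}$. It follows that
\begin{equation}\label{eq:sum}
\cE(\K+\K')\subseteq\cE(\K)+\cE(\K')\subseteq\sqrt2\,\cE(\K+\K').
\end{equation}

\section{Upper bound for ridge regression and gradient flow}\label{sec:upper}

\begin{theorem}\label{th:upper}
For any base kernels and any sample $S$, there is a learner with the following property. Let $t\in[1,\infty]$ and $1/m\le r\le e^{-2}$. For every target such that $r_S^t(\mu)\le r$ for some $\mu$, the in-sample error of the learner is at most
\[
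C\big(\Psi_t(r)+rL^3\big).
\]
If $r\le L^{-7}$, this is $O(\Psi_t(r))$.
\end{theorem}

The learner does not depend on $t$ or $r$. The difficulty is that a small variance in \eqref{eq:rS} controls only the \emph{squares} of the small eigenvalues of $\K_\mu$, and puts no limit on the size of the large ones. The trace, on which the bounds of \cite{cmr} rest, is therefore not controlled.

Decompose each base kernel matrix into its eigenvectors. This gives a \emph{dictionary} of at most $P=pm$ unit vectors $v_k\in\Rm$ such that every $\K_\mu$ is a non-negative combination of the matrices $v_kv_k^\top$. For any dictionary of at most $P$ unit vectors, let $\cK(a,b)$ be the set of all such combinations $\K$ with
\[
\sum_{i>a}\lambda_i(\K)^2\le b.
\]

\begin{proposition}\label{prop:cover}
Let $a\in\{1,\dots,m\}$ and $0\le b\le m$. There is a family $\cU(a,b)$ of at most $\exp(C(aL^3+bL^2))$ subspaces of $\Rm$, each of dimension at most $C(aL+b)$, such that for all $\K\in\cK(a,b)$ and $\f\in\Rm$,
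\[
\min_{U\in\cU(a,b)}\dist(\f,U)^2\le256\,\f^\top(\I+\K)^{-1}\f.
\]
\end{proposition}

We first deduce the theorem. The idea is to apply the proposition to a multiple of the best kernel.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Draw $a,b\in\{1,\dots,m\}$ uniformly, and then $U\in\cU(a,b)$ uniformly. With this distribution, the learner of Lemma~\ref{lem:agg}(i) has error at most
\begin{equation}\label{eq:ab}
\frac Cm\Big(\f^\top(\I+\K)^{-1}\f+aL^3+bL^2\Big)\qquad\text{for every }\K\in\cK(a,b).
\end{equation}
This holds for all integers $a\ge1$ and all reals $b\ge0$, because $b$ can be rounded up and the error never exceeds $4$.

Suppose that $r^t_S(\mu)\le r$, and write $\Lambda=\Lambda_t(r)$. Let $\lambda_i$ be the eigenvalues of $\K_\mu$ and $\alpha_i$ the coordinates of $\f$ in a corresponding orthonormal eigenbasis. By \eqref{eq:filter1}, $\sum_i\min(1,\lambda_i)^2\le4mr$. Hence, for every $\tau>0$,
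\[
\tau\K_\mu\in\cK\big(\lceil4mr\rceil,\,4\tau^2mr\big).
\]
Next, $\sum_i\alpha_i^2\le m$ and $\sum_i(1-\varphi_t(\lambda_i))^2\alpha_i^2\le mr$. For $\lambda\le1$ we have $1-\varphi_t(\lambda)\ge1/e$. For $\lambda>1$ we have
\[
\frac1\lambda\le\frac1\Lambda\Big(1+\frac{(1-\varphi_t(\lambda))^2}{r}\Big).
\]
This is clear if $\lambda\ge\Lambda$, and follows from \eqref{eq:filter2} if $\lambda<\Lambda$. Therefore
\[
\f^\top(\I+\tau\K_\mu)^{-1}\f
\le\sum_{\lambda_i\le1}\alpha_i^2+\frac1\tau\sum_{\lambda_i>1}\frac{\alpha_i^2}{\lambda_i}
\le e^2mr+\frac{2m}{\tau\Lambda}.
\]
By \eqref{eq:ab}, the error is at most $C(1/(\tau\Lambda)+\tau^2rL^2+rL^3)$. The choice $\tau=(rL^2\Lambda)^{-1/3}$ makes each of the first two terms equal to $\Psi_t(r)$. Finally, if $r\le L^{-7}$, then $rL^3\le(rL)^{2/3}\le\Psi_t(r)$.
\end{proof}

Proposition~\ref{prop:cover} is obtained by iterating the next lemma.

\begin{lemma}\label{lem:half}
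Let $a\in\{1,\dots,m\}$, $0\le b\le m$ and $d=a+b$. There is a family of at most $\exp(CdL^2)$ subspaces, each of dimension at most $d$, with the following property. For every $\K\in\cK(a,b)$ with $\Tr[\K]\le3m^2$ and every $g\in\cE(\K)$, some member $U$ satisfies
\[
g\in U+\tfrac12\cE(\K)+4B.
\]
\end{lemma}

\begin{proof}
We assign a short signature to each pair $(\K,g)$, and then compare two pairs that have the same signature.

\emph{Sampling.} Write $\K=\sum_k\eta_kv_kv_k^\top$ and $g=\sum_kc_kv_k$ with $\sum_kc_k^2/\eta_k\le1$, where the sums run over the indices with $\eta_k>0$. Delete the terms of $g$ with $|c_k|\le1/P$. This moves $g$ by at most $1$ and keeps it in $\cE(\K)$. It thus suffices to prove the claim for the new $g$ with $3B$ in place of $4B$.

For each remaining $k$, let $z_k$ be the integer power of two in $[\eta_k/|c_k|,\,2\eta_k/|c_k|)$. Since $c_k^2\le\eta_k\le3m^2$, we have $1/P<z_k<6m^2P$. Let $Z$ equal $\operatorname{sign}(c_k)z_kv_k$ with probability $|c_k|/z_k\le c_k^2/\eta_k$, and $0$ with the remaining probability. Then
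\[
\E Z=g,\qquad \E ZZ^\top=\sum_k|c_k|z_k\,v_kv_k^\top\preceq2\K.
\]
Moreover, $Z$ takes its values in a set of size $e^{CL}$ that depends only on the dictionary.

\emph{The signature.} Let $s=\lceil128d\rceil$. Call $x\in\Rm$ \emph{sparse} if it lies in the span of at most $s$ dictionary vectors. Let $W$ be the average of $256$ independent copies of $Z$, and let
\[
F_x=\big\{u\in\Rm:\ip{x}{u-g}^2>\tfrac1{32}x^\top\K x\big\}.
\]
The variance of $\ip xW$ is at most $x^\top\K x/128$, so $\Pr[W\in F_x]\le1/4$ by Chebyshev's inequality.

Each $F_x$ is a union of two half-spaces with normal $x$. Half-spaces with normals in a fixed $s$-dimensional subspace have VC dimension at most $s+1$. So the sets $F_x$ with $x$ sparse cut out at most $\Gamma(n)=P^s(n+1)^{2s+2}$ subsets of any $n$ points. Take independent copies $W_1,\dots,W_n$ of $W$. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{dgl}, the probability that the frequency of one of these sets differs from its probability by more than $1/8$ is at most $8\Gamma(n)e^{-n/2048}$. Since $s\le Cm$, this is less than one for $n=\lceil C_1sL\rceil$, with $C_1$ a large absolute constant. Hence there is an outcome $(W_1,\dots,W_n)$ such that
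\begin{equation}\label{eq:majority}
\text{for every sparse $x$, more than half of the $W_i$ lie outside $F_x$.}
\end{equation}
Fix such an outcome and call it the signature of $(\K,g)$. There are at most $e^{CLn}\le\exp(CdL^2)$ signatures.

For each signature that occurs, choose one pair $(\K',g')$ that has it. Let $U$ be the span of the eigenvectors of $\K'$ with eigenvalue greater than $1$. Then $\dim U\le d$ and $\cE(\K')\subseteq U+B$. These subspaces form the family.

\emph{Comparison.} Let $(\K,g)$ have the same signature as $(\K',g')$, and put $\M=\K+\K'$. For each sparse $x$, some index $i$ is good for both pairs in \eqref{eq:majority}. Therefore
\begin{equation}\label{eq:test}
\ip x{g-g'}^2\le\tfrac1{32}\Big(\sqrt{x^\top\K x}+\sqrt{x^\top\K'x}\Big)^2\le\tfrac1{16}\|\M^{1/2}x\|^2.
\end{equation}
By \eqref{eq:sum}, $g-g'=\M^{1/2}w$ for some $w$ with $\|w\|^2\le2$. Write $\M=\sum_k\bar\eta_kv_kv_k^\top$ with $\bar\eta_k\ge0$, and set $u_k=\sqrt{\bar\eta_k}\,\M^{1/2}v_k$. Then $\sum_ku_ku_k^\top=\M^2$. Lemma~\ref{lem:dpp} gives a random index set $J$ such that the orthogonal projection $\Pi_J$ onto the span of $\{u_k:k\in J\}$ satisfies
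\[
\E\Pi_J=\M^2(\I+\M^2)^{-1},\qquad \E|J|=\Tr[\M^2(\I+\M^2)^{-1}].
\]
Each of $\K,\K'$ is within Frobenius distance $\sqrt b$ of a matrix of rank at most $a$. So $\sum_{i>2a}\lambda_i(\M)^2\le4b$, which gives $\E|J|\le4d$ and $\Pr[|J|>s]\le1/32$.

If $|J|\le s$, every vector in the range of $\Pi_J$ has the form $\M^{1/2}x$ with $x$ sparse. Since $\ip{\M^{1/2}x}{w}=\ip x{g-g'}$, inequality \eqref{eq:test} then gives $\|\Pi_Jw\|^2\le1/16$. Consequently,
\[
w^\top\M^2(\I+\M^2)^{-1}w=\E\|\Pi_Jw\|^2\le\tfrac1{16}+\tfrac2{32}=\tfrac18.
\]
Let $w_1$ be the projection of $w$ onto the eigenspaces of $\M$ with eigenvalue at least $1$. The last inequality gives $\|w_1\|\le1/2$. Also $\|\M^{1/2}(w-w_1)\|\le\sqrt2$. Using \eqref{eq:sum} again,
\[
g\in g'+\tfrac12\cE(\K)+\tfrac12\cE(\K')+\sqrt2B\subseteq U+\tfrac12\cE(\K)+3B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
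Let $\K=\sum_k\eta_kv_kv_k^\top\in\cK(a,b)$ and $Q=\f^\top(\I+\K)^{-1}\f$. Then $\f\in\sqrt Q\,\cE(\I+\K)\subseteq\sqrt Q\,(\cE(\K)+B)$. So it suffices to approximate every $g\in\cE(\K)$ within distance $15$.

We first reduce the trace. Apply Lemma~\ref{lem:dpp} to the vectors $\sqrt{\eta_k/m}\,v_k$. It gives
\[
\E|J|\le a+\frac1m\sum_{i>a}\lambda_i(\K)\le a+\frac{\sqrt{mb}}m\le a+1,\qquad
\E\Tr[(\I-\Pi_J)\K]=\Tr[\K(\I+\K/m)^{-1}]\le m^2.
\]
By Markov's inequality, there is a subspace $V$, spanned by at most $3a+3$ dictionary vectors, such that $\widetilde\K=\Pi\K\Pi$ has trace at most $3m^2$. Here $\Pi$ is the orthogonal projection onto $V^\perp$. There are at most $(P+1)^{3a+3}$ choices of $V$. For each of them, form a new dictionary by normalizing the non-zero vectors $\Pi v_k$. Since $\lambda_i(\widetilde\K)\le\lambda_i(\K)$, the matrix $\widetilde\K$ belongs to $\cK(a,b)$ for this dictionary. Also $g_0=\Pi g\in\cE(\widetilde\K)$.

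Let $n=\lceil\log_2(2m)\rceil$. For $i=0,\dots,n-1$, apply Lemma~\ref{lem:half} to $2^{-i}\widetilde\K\in\cK(a,4^{-i}b)$ and the vector $2^{-i/2}g_i$. After rescaling, we obtain a subspace $U_i$ and a vector $g_{i+1}\in\cE(\widetilde\K)$ with
\[
g_i\in U_i+\tfrac12g_{i+1}+4\cdot2^{i/2}B.
\]
For $U=V+U_0+\dots+U_{n-1}$, this yields
\[
\dist(g,U)\le4\sum_{i\ge0}2^{-i/2}+2^{-n}\sqrt3\,m<15.
\]
Finally, $\sum_{i<n}(a+4^{-i}b)\le C(aL+b)$. This bounds the dimension of $U$, and shows that there are at most $\exp(C(aL+b)L^2)$ possibilities for $U$.
\end{proof}

For ridge regression, the guarantee transfers to unseen points.

\begin{corollary}\label{cor:out}
For any base kernels there is a learner, which does not know $D$, with the following property. If $r\ge1/m$ and $r_D(\mu)\le r$ for some $\mu$, then its out-of-sample error is at most $C((rL)^{2/3}+rL^3)$.
\end{corollary}

\begin{proof}
Let $H(z)=(zL)^{2/3}+zL^3$. On every $S$, the learner of Theorem~\ref{th:upper} has in-sample error at most $C\,H(r^1_S(\mu)+1/m)$. When the argument of $H$ exceeds $e^{-2}$, this holds because the error is at most $4$. Lemma~\ref{lem:agg}(i) converts the expected in-sample error into an out-of-sample error. Since $H$ is concave and increasing, Jensen's inequality and \eqref{eq:loo} bound it by $C\,H(2r)$.
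\end{proof}

\section{Lower bound for ridge regression and gradient flow}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $p\ge m^2$ and $16/m\le r\le L^{-7}$.
\begin{enumerate}
\item[(i)] For each $t\in[1,\infty]$, there are $p$ base kernels and a sample $S$ such that every learner has in-sample error at least $c\,\Psi_t(r)$ on some target for which $r^t_S(\mu)\le r$ for some $\mu$.
\item[(ii)] There are $p$ base kernels and a distribution $D$ such that every learner, even one that knows $D$, has out-of-sample error at least $c\,(rL)^{2/3}$ on some target for which $r_D(\mu)\le r$ for some $\mu$.
\end{enumerate}
In both cases the base kernels have rank one, and $K_\mu(x,x)\le1$ for all $x$.
\end{theorem}

In the construction, the target has one large value that is easy to estimate and many small values that are at the noise level. The right kernel ties the small values to the large one, so that estimating the latter reveals them all.

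\begin{proof}
Put $\Lambda=\Lambda_t(r)$, with $t=1$ in case (ii). The assumptions imply $L>8$ and $m\ge16L^7$. Let $j$ be the largest power of two with $j\le L/3$, and let
\[
N_*=m\Big(\frac{j^2r}{6400\Lambda^2}\Big)^{1/3}.
\]
Since $j^2r\le1\le\Lambda$, we have $N_*\le m/2$. Since $\Lambda^2\le1/r$ and $mr\ge16$, we have $N_*^3\ge j^2m/25\ge j^6$. We may therefore choose a multiple $N$ of $j^2$ in $[N_*/2,N_*]$. Put $\nu=N/m$, so that $\nu\ge c\,\Psi_t(r)$.

\emph{Construction.} Let $\Omega$ be a disjoint union of $N/j^2$ copies of the plane $\mathbb F_j^2$. A \emph{line} is the graph of an affine function in one of the copies. There are $N$ points and $N$ lines. Each line has $j$ points, each point lies on $j$ lines, and distinct lines share at most one point. Hence
\begin{equation}\label{eq:lines}
\sum_{\ell,\ell'}|\ell\cap\ell'|=Nj^2,\qquad\sum_{\ell,\ell'}|\ell\cap\ell'|^2\le2Nj^2.
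\end{equation}
Let $X=\Omega\cup\{0\}$, where $0$ is a new point. In case (i), $S$ contains each point of $\Omega$ exactly $\lfloor m/(2N)\rfloor$ times, and its other entries are $0$. In case (ii), $D$ gives mass $1/2$ to $0$ and $1/(2N)$ to each point of $\Omega$. Let $n_x$ be the number of occurrences of $x$ in $S$.

For a line $\ell$ and signs $\epsilon\in\{\pm1\}^\ell$, let $\phi_{\ell,\epsilon}$ be the function equal to $j/(\sqrt\nu N)$ at $0$, to $\epsilon$ on $\ell$, and to zero elsewhere. The base kernels are $\phi_{\ell,\epsilon}(x)\phi_{\ell,\epsilon}(x')$. Their number is $2^jN\le(pm)^{1/3}m\le p$, and we repeat one of them to reach $p$. For $\theta\in\{\pm1\}^\Omega$, the target is
\[
f(0)=1,\qquad f(\omega)=\sqrt\nu\,\theta_\omega\quad(\omega\in\Omega).
\]

\emph{Error of a learner.} Draw $\theta$ uniformly. Flipping one sign changes the law of the data by a Kullback--Leibler divergence of at most $\frac m{2N}\cdot2\nu=1$. By Pinsker's inequality, any guess of $\theta_\omega$ is wrong with probability at least $(1-2^{-1/2})/2>1/7$. A prediction of the wrong sign has squared error at least $\nu$, and $\Omega$ has mass at least $1/4$ in both cases. So the error, averaged over $\theta$, is at least $\nu/28$.

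\emph{A good combination.} Fix $\theta$, write $\phi_\ell=\phi_{\ell,\theta|_\ell}$, and take
\[
K_\mu(x,x')=\beta\sum_\ell\phi_\ell(x)\phi_\ell(x'),\qquad\beta=\frac{\sqrt{r\nu}}{4j}.
\]
Since $\sum_\ell\phi_\ell=(j/\sqrt\nu)f$, we get
\begin{equation}\label{eq:kappa}
K_\mu(\cdot,0)=\kappa f,\qquad\text{where}\quad\kappa=\frac{\beta j^2}{\nu N}=\frac{j\sqrt r}{4\nu^{3/2}m}\in\Big[\frac{20\Lambda}m,\frac{57\Lambda}m\Big].
\end{equation}
As $\Lambda\le\sqrt m/4$, we have $K_\mu(0,0)=\kappa\le1$. Also $K_\mu(\omega,\omega)=\beta j\le1$ for $\omega\in\Omega$.

\emph{Its variance.} Let $\G_{\ell\ell'}=\sum_{\omega\in\ell\cap\ell'}n_\omega$. The non-zero eigenvalues of $\K_\mu$ are those of $\beta$ times the Gram matrix of the $\phi_\ell$ on $S$. That Gram matrix is $\G$ plus a positive semidefinite matrix of rank at most one. By interlacing and \eqref{eq:filter1},
\[
\Tr[\varphi_t(\K_\mu)^2]\le1+\beta^2\|\G\|_F^2.
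\]
Let $\bar n=m/(2N)\ge1$. In both cases $\E\G_{\ell\ell'}^2\le\bar n^2|\ell\cap\ell'|^2+\bar n|\ell\cap\ell'|$. By \eqref{eq:lines},
\begin{equation}\label{eq:var}
\E\Tr[\varphi_t(\K_\mu)^2]\le1+3\beta^2\bar n^2Nj^2=1+\tfrac3{64}mr.
\end{equation}

\emph{Its bias in case (i).} The inner product of $\phi_\ell$ and $f$ on $S$ does not depend on $\ell$, and is at least $n_0\phi_\ell(0)$. So $\f$ is an eigenvector of $\K_\mu$ with eigenvalue at least $\kappa n_0\ge10\Lambda$. By \eqref{eq:filter2}, $\|\f-\varphi_t(\K_\mu)\f\|^2\le mr/10$. Together with \eqref{eq:var} and $mr\ge16$, this gives $r_S^t(\mu)\le r$.

\emph{Its bias in case (ii).} If $n_0\ge1$, let $\alpha_i=1_{x_i=0}/(\kappa n_0)$. By \eqref{eq:kappa}, $\f=\K_\mu\alpha$, so
\[
\|(\I+\K_\mu)^{-1}\f\|^2\le\|\alpha\|^2\le\frac2{\kappa^2(n_0+1)}.
\]
We have $\E[1/(n_0+1)]\le2/m$ and $\Pr[n_0=0]=2^{-m}$. Using $\Lambda\ge\frac12r^{-1/2}$,
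\[
\E\|(\I+\K_\mu)^{-1}\f\|^2\le\frac4{\kappa^2m}+m2^{-m}\le\frac{mr}{25}+1.
\]
With \eqref{eq:var}, this gives $\E_Sr^1_S(\mu)\le(\frac18+\frac3{64}+\frac1{25})r\le r/4$. Then $r_D(\mu)\le r$ by \eqref{eq:loo}.
\end{proof}

For $p\ge m^2$ we have $L=\Theta(\log p)$, so Theorems~\ref{th:upper} and~\ref{th:lower} prove \eqref{eq:law1}. More generally, in the same range the optimal in-sample guarantee against the filter $\varphi_t$ is $\Theta(\Psi_t(r))$. For fixed finite $t$ this is of order $r^{(t+1)/(3t)}L^{2/3}$.

A large $p$ is needed only for the logarithmic factor. The proof also works with $j=1$, each plane being a single point. For $t=1$ it then uses $O(mr^{2/3})$ distinct kernels and gives the lower bound $c\,r^{2/3}$. Thus, for large $m$, $O(m^{1/3})$ kernels already separate the rates $1/m$ and $m^{-2/3}$.

We next show that the leverage term in $r_D(\mu)$ cannot be dropped from Corollary~\ref{cor:out}.

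\begin{proposition}\label{prop:leverage}
There are $2m^2$ base kernels, a distribution $D$ and a family of targets with the following properties. For each target, ridge regression with some combination has out-of-sample error at most $C/m$. Every learner has out-of-sample error at least $1/3$ on some target.
\end{proposition}

\begin{proof}
Let $N=m^2$. Let $D$ give mass $1/2$ to $0$ and $1/(2N)$ to each $\omega\in\{1,\dots,N\}$. The targets are $f(0)=1$, $f(\omega)=\theta_\omega\in\{\pm1\}$. The unobserved points $\omega$ have mass at least $\frac12(1-\frac1m)\ge\frac13$, and the data carry no information on their signs. This proves the second claim.

The base kernels are the rank-one kernels of the functions $N^{-1}1_{\{0\}}\pm1_{\{\omega\}}$. Give weight $N$ to those of $\phi_\omega=N^{-1}1_{\{0\}}+\theta_\omega1_{\{\omega\}}$, and weight zero to the others. Condition on the training inputs. Let $n_x$ and $\bar y_x$ be the count and the mean label at $x$, and let $z_\omega=\theta_\omega\bar y_\omega$. Ridge regression returns $\sum_\omega\zeta_\omega\phi_\omega$, where $\zeta$ minimizes
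\[
n_0(\bar y_0-\bar\zeta)^2+\sum_\omega n_\omega(z_\omega-\zeta_\omega)^2+\frac1N\sum_\omega\zeta_\omega^2,\qquad\bar\zeta=\frac1N\sum_\omega\zeta_\omega.
\]
With $\zeta_*=n_0(\bar y_0-\bar\zeta)$, stationarity gives $\zeta_\omega=(\zeta_*+Nn_\omega z_\omega)/(1+Nn_\omega)$. Hence $\bar\zeta=(1-\delta)\zeta_*+\delta z$. Here $0\le\delta\le1/m$, and $z$ is a fixed convex combination of the observed $z_\omega$ (or $1$ if there are none), so $\E(z-1)^2\le1$. Solving for $\zeta_*$,
\[
\zeta_*-1=\frac{n_0(\bar y_0-1)-n_0\delta(z-1)-1}{1+n_0(1-\delta)},\qquad\text{so}\qquad\E(\zeta_*-1)^2\le\frac4{1+n_0}+\frac4{m^2}.
\]
Now average over the inputs. The point $0$, where the error is $\bar\zeta-1$, and the unobserved $\omega$, where it is $\pm(\zeta_*-1)$, contribute $O(1/m)$. The observed $\omega$ have mass at most $1/m$ and mean squared error $O(1)$.
\end{proof}

\section{Bounds for the minimax benchmark}\label{sec:minimax}

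In this section $D$ is known to the learner, and $\E K_k(x,x)<\infty$ for all $k$. Let $\Sigma_k$ be the integral operator of $K_k$ on $L_2(D)$, and let $\Sigma_\mu=\sum_k\mu_k\Sigma_k$. The unit ball of $K_\mu$, as a subset of $L_2(D)$, is $\{\Sigma_\mu^{1/2}u:\|u\|\le1\}$. Define
\[
w_D(\mu)=\min_{a\in\{0,1,\dots\}}\Big(\frac am+\lambda_{a+1}(\Sigma_\mu)\Big).
\]
Up to constants, this is the minimax risk of that ball under white noise of level $m^{-1/2}$ \cite{dlm}. In our model, a learner who knows $\mu$ attains out-of-sample error $3w_D(\mu)$ on every target in the ball. Indeed, the empirical estimate of each of the first $a$ eigen-coefficients has variance at most $2/(m-1)$, and the other coefficients contribute at most $\lambda_{a+1}$.

Let $\mathcal F(r)$ be the set of targets that lie in the unit ball of some $K_\mu$ with $\lambda_1(\Sigma_\mu)\le1$ and $w_D(\mu)\le r$.

\begin{theorem}\label{th:minimax}
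\begin{enumerate}
\item[(i)] For any base kernels and any $D$ as above, there is a learner whose out-of-sample error on $\mathcal F(r)$ is at most
\[
C\big(L\,r^{2/3}(p/m)^{1/3}+L^2r\big),
\]
simultaneously for all $1/m\le r\le1$.
\item[(ii)] Let $2/m\le r\le1$ and $p\ge24mr$. There are $p$ translation-invariant kernels on a Boolean cube such that, for uniform $D$, every learner has out-of-sample error at least $c\min\{1,r^{2/3}(p/m)^{1/3}\}$ on some target in $\mathcal F(r)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
By at most doubling $r$, we may assume that $r=a/m$ with $a\in\{1,\dots,m\}$. Then $w_D(\mu)\le r$ implies $\lambda_{a+1}(\Sigma_\mu)\le r$. Put $j=\lceil(p/a)^{1/3}\rceil$. We construct a small family of subspaces that approximates $\mathcal F(r)$ within squared distance $22jr$.

\emph{Rounding.} Discard the zero operators and rescale the others so that $\lambda_1(\Sigma_k)=1$. The weights in the definition of $\mathcal F(r)$ are then at most $1$. Let $\cA$ be the finite set of vectors $\mu$ with $\lambda_{a+1}(\Sigma_\mu)\le r$ whose coordinates are $0$ or powers of two in $[1/(pm),1]$. This set is closed under setting coordinates to zero. For $\mu\in\cA$, let $V_\mu$ be the span of the eigenfunctions of $\Sigma_\mu$ with eigenvalue greater than $r$, so that $\dim V_\mu\le a$.

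Let $f\in\mathcal F(r)$, with weights $\mu^*$. Rounding down gives $\mu\in\cA$ with
\begin{equation}\label{eq:round}
\Sigma_{\mu^*}\preceq2\Sigma_\mu+2r\I.
\end{equation}

\emph{From $p$ weights to $2p/j$.} Given a tuple $(\mu^1,\dots,\mu^j)\in\cA^j$, call $k$ \emph{exceptional} for $\mu$ if $\mu_k>\max_i\mu^i_k$. Suppose that $\mu,\mu^1,\dots,\mu^j$ are independent and uniform on a non-empty subset of $\cA$. By symmetry, each $k$ is exceptional with probability at most $1/(j+1)$. So for some tuple, at least half of that subset has at most $2p/j$ exceptional indices. Remove those elements and repeat, starting from all of $\cA$. We obtain a list of at most $1+\log_2|\cA|\le CpL$ tuples such that each $\mu\in\cA$ has at most $2p/j$ exceptional indices for one of them.

Fix such a tuple for our $\mu$, and let $\eta\in\cA$ be the restriction of $\mu$ to its exceptional indices. Then
\begin{equation}\label{eq:dom}
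\Sigma_\mu\preceq\Sigma_{\mu^1}+\dots+\Sigma_{\mu^j}+\Sigma_\eta.
\end{equation}

\emph{From $2p/j$ weights to about $p/j^2$.} We claim that $\eta$ has a restriction $\eta'\in\cA$, with at most $4p/j^2+16a\log(4a)$ non-zero coordinates, such that
\begin{equation}\label{eq:sub}
\ip u{\Sigma_\eta u}\le2j\ip u{\Sigma_{\eta'}u}\qquad\text{for all }u\in V_\eta.
\end{equation}
If $V_\eta=\{0\}$, take $\eta'=0$. Otherwise, compress each $\eta_k\Sigma_k$ to $V_\eta$ and multiply it on both sides by $(\Sigma_\eta|_{V_\eta})^{-1/2}$. This gives positive semidefinite operators $Y_k$ on $V_\eta$ whose sum is the identity. Keep each index in the support of $\eta$ independently with probability
\[
q_k=\min\{1,\;1/j+8\log(4a)\Tr[Y_k]\}.
\]
We use the matrix Chernoff bound \cite{tropp}: a sum of independent positive semidefinite matrices of size at most $a$ and norm at most $\rho$, whose mean is $\I$, is at least $\I/2$ except with probability $ae^{-1/(8\rho)}$. Apply it to the sum of $Y_k/q_k$ over the kept indices, with $\rho=1/(8\log(4a))$. The terms with $q_k=1$ are deterministic and can be split into pieces of norm at most $\rho$. Since $1/q_k\le j$, inequality \eqref{eq:sub} holds with probability at least $3/4$. The expected number of kept indices is at most $2p/j^2+8a\log(4a)$. Markov's inequality now proves the claim.

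\emph{The subspace.} Let $U=V_{\mu^1}+\dots+V_{\mu^j}+V_{\eta'}$. Take a unit vector $u\perp U$, and write $u=u_1+u_2$ with $u_1\in V_\eta$ and $u_2\perp V_\eta$. Since $\Sigma_{\eta'}\preceq\Sigma_\eta$,
\[
\ip{u_1}{\Sigma_{\eta'}u_1}\le2\ip u{\Sigma_{\eta'}u}+2\ip{u_2}{\Sigma_\eta u_2}\le4r.
\]
By \eqref{eq:sub},
\[
\ip u{\Sigma_\eta u}=\ip{u_1}{\Sigma_\eta u_1}+\ip{u_2}{\Sigma_\eta u_2}\le9jr.
\]
Then \eqref{eq:round} and \eqref{eq:dom} give $\ip uf^2\le\ip u{\Sigma_{\mu^*}u}\le22jr$. Hence $\dist(f,U)^2\le22jr$.

The subspace $U$ has dimension at most $(j+1)a$. It is determined by the tuple and by $\eta'$, so there are at most $\exp(CL(p/j^2+aL))$ possibilities for it. Apply Lemma~\ref{lem:agg}(ii), drawing first $a$ and then $U$ uniformly. The error is at most
\[
C\Big(jrL+\frac{pL}{j^2m}+rL^2\Big).
\]
Substituting the value of $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
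Let $R=\lfloor mr\rfloor\ge2$, and set
\[
j=\Big\lfloor\min\Big\{\Big(\frac p{24R}\Big)^{1/3},\frac mR\Big\}\Big\rfloor\ge1,\qquad n=2jR\ge4,\qquad\gamma^2=\frac{jR}{2m}\le\frac12.
\]
Let $X=\{\pm1\}^n$, with characters $\chi_u$ indexed by $u\subseteq\{1,\dots,n\}$. Assign to each $u$ a word $\sigma_u$ of length $2jn$ over an alphabet of size $6j$, so that distinct words agree in fewer than $2n$ positions. Such words exist. Indeed, two independent uniform words agree in at least $2n$ positions with probability at most
\[
\binom{2jn}{2n}(6j)^{-2n}\le(e/6)^{2n}<4^{-n},
\]
and there are fewer than $4^n$ pairs. For a position $i$ and a letter $z$, define the base kernel
\[
K_{i,z}(x,x')=\sum_{u:\,\sigma_u(i)=z}\chi_u(x)\chi_u(x').
\]
There are $12j^2n=24j^3R\le p$ of them, and we again pad by repetition.

Given $u$, put weight $\gamma^2/(2jn)$ on each kernel $K_{i,\sigma_u(i)}$. The operator $\Sigma_\mu$ has eigenvalue $\gamma^2$ on $\chi_u$, and at most $\gamma^2/j\le r/2$ on every other character. Hence $w_D(\mu)\le1/m+r/2\le r$, and $\gamma\chi_u\in\mathcal F(r)$.

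For uniform $u$, comparison with the zero target bounds the mutual information between $u$ and the data by $m\gamma^2/2=n/8$. By Fano's inequality, any guess of $u$ is wrong with probability at least $1-(n/8+\log2)/(n\log2)>1/2$. The targets are at mutual squared distance $2\gamma^2$, so every learner has error at least $\gamma^2/4$ on one of them. Finally, $\gamma^2\ge c\min\{1,r^{2/3}(p/m)^{1/3}\}$.
\end{proof}

When $p\ge24mr$, we have $r\le r^{2/3}(p/m)^{1/3}$. The error of the learner in (i) is also at most $4$. So the two bounds differ by a factor $O(L^2)$, which proves \eqref{eq:law2}. The lower bound is consistent with the logarithmic bound of \cite{cmr}, which constrains the trace of the combined kernel. The benchmark $w_D(\mu)$ does not control the trace, and the construction exploits a very long tail of small eigenvalues.

\section{Conclusion}

We compared a learner who must find the kernel with one who is given it. In the ranges stated above, the worst-case cost is a change of exponent: an error $r$ becomes $(r\log p)^{2/3}$ against ridge regression, and about $r^{2/3}(p/m)^{1/3}$ against the minimax rate. A generalization bound that is logarithmic in $p$ is therefore compatible with a polynomial gap between every learner and the best kernel in the family.

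Our lower bounds use specially designed kernels, and we do not claim that they account for any particular experiment. We leave open the exact law for $r>L^{-7}$, the analogue of Theorem~\ref{th:minimax} under a trace constraint, and the best exponents achievable in polynomial time.

\appendix

\section{Lemma~\ref{lem:dpp}}

The following identity for determinantal sampling is known; see \cite{dkm}.

\begin{lemma}\label{lem:dpp}
Let $u_1,\dots,u_n\in\Rm$ and $\mathbf H=\sum_ku_ku_k^\top$. Let $\Pi_J$ be the orthogonal projection onto the span of $\{u_k:k\in J\}$. There is a random set $J\subseteq\{1,\dots,n\}$ with
\[
\E\Pi_J=\mathbf H(\I+\mathbf H)^{-1},\qquad\E|J|=\Tr[\mathbf H(\I+\mathbf H)^{-1}].
\]
\end{lemma}

\begin{proof}
Let $\Delta_J$ be the Gram determinant of $(u_k)_{k\in J}$, with $\Delta_\emptyset=1$. Expansion in principal minors gives $\det(\I+\mathbf H)=\sum_J\Delta_J$. Draw $J$ with probability proportional to $\Delta_J$. Appending a vector $z$ to the list gives
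\[
\det(\I+\mathbf H+zz^\top)=\sum_J\Delta_J\big(1+z^\top(\I-\Pi_J)z\big).
\]
The left side equals $\det(\I+\mathbf H)(1+z^\top(\I+\mathbf H)^{-1}z)$. As $z$ is arbitrary, $\E[\I-\Pi_J]=(\I+\mathbf H)^{-1}$. Finally, $|J|=\Tr[\Pi_J]$ whenever $\Delta_J>0$.
\end{proof}

\section{Lemma~\ref{lem:agg}}

This is a form of the progressive mixture bound \cite{yb}.

\begin{lemma}\label{lem:agg}
Let $\pi$ be a probability distribution on a finite family of finite-dimensional subspaces, and let $\operatorname{pen}(U)=1+\dim(U)\log m+\log(1/\pi(U))$.
\begin{enumerate}
\item[(i)] Suppose that the subspaces lie in $\Rm$; they and $\pi$ may depend on $S$. Some learner has in-sample error at most $\frac Cm\min_U[\dist(\f,U)^2+\operatorname{pen}(U)]$. A second learner has, for every $D$, out-of-sample error equal to the expected in-sample error of the first under $S\sim D^m$.
\item[(ii)] Suppose that the subspaces lie in $L_2(D)$ and do not depend on $S$. Some learner has out-of-sample error at most $C\min_U[\dist(f,U)^2+\operatorname{pen}(U)/m]$.
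\end{enumerate}
All predictions of these learners lie in $[-1,1]$.
\end{lemma}

\begin{proof}
First let $\rho$ be any finitely supported prior on $[-1,1]^m$, possibly depending on $S$. Let $\widehat f_i$ be the posterior mean of $h_i$ given $y_1,\dots,y_{i-1}$, in the model $h\sim\rho$, $\mathbf y\sim\mathcal N(h,\I)$. Let $Q_i$ be the corresponding predictive law of $y_i$. By the chain rule, for every $h$ in the support of $\rho$,
\[
\sum_i\E\KL\big(\mathcal N(f(x_i),1)\,\|\,Q_i\big)
=\KL\Big(\mathcal N(\f,\I)\,\Big\|\,\sum_{h'}\rho(h')\mathcal N(h',\I)\Big)
\le\tfrac12\|\f-h\|^2+\log\frac1{\rho(h)}.
\]
By Hoeffding's lemma, $\log\E_{Y\sim Q_i}e^{s(Y-\widehat f_i)}\le s^2$ for all real $s$. The variational formula for the divergence then shows that the $i$th divergence is at least $(f(x_i)-\widehat f_i)^2/4$. Hence
\begin{equation}\label{eq:mix}
\E\|\widehat\f-\f\|^2\le2\|\f-h\|^2+4\log(1/\rho(h)).
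\end{equation}

To predict out of sample, insert the test point among the $m-1$ training points at a uniformly random position $i$, and output $\widehat f_i$. This uses only known labels. The resulting sequence has law $D^m$ whatever $i$ is. So the out-of-sample error equals the expected in-sample error.

It remains to choose $\rho$. Use the norm $\|\cdot\|/\sqrt m$ in case (i) and the $L_2(D)$ norm in case (ii). The projection of the target onto $U$ lies in the unit ball of $U$, which has an $m^{-1/2}$-net of size at most $(3\sqrt m)^{\dim U}$. Draw $U\sim\pi$, draw a uniform element of its net, and clip its values to $[-1,1]$. In case (ii), restrict the result to $S$. Clipping does not increase the distance to the target. Both claims now follow from \eqref{eq:mix}, after averaging over $S$ in case (ii).
\end{proof}

\end{document}
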